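# When Is a Class Weight a Threshold? Nested Kernel Classifiers and Topological Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for the F-measure and related metrics are tuned either by moving a threshold on a fitted score or by refitting with different class weights. The two approaches agree at the population optimum. We ask when the fitted weighted classifiers are also thresholds of a single score, so that more weight on the positive class never removes a positive prediction. For kernel logistic regression and the support vector machine, we show that this holds exactly when all inverse Gram matrices have nonpositive off-diagonal entries. We then show that the existence of such a kernel is a topological property of the input space. A compact metric space carries a continuous, strictly positive definite kernel with this property if and only if its dimension is at most one. With two or more real features, therefore, no such kernel makes class weighting monotone, and none prevents crossing in kernel quantile regression. Finally, we prove that holdout selection of the class weight is nevertheless consistent for logistic regression in every dimension.

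## 1 Introduction

Many performance metrics for binary classification, including the F-measure and the Jaccard coefficient, are ratios of linear functions of the confusion matrix. Koyejo, Natarajan, Ravikumar and Dhillon [1] showed that they are maximized by thresholding $\eta_x=\mathbb P(Y=1\mid x)$ at a distribution-dependent level $\delta^*$, and proposed two algorithms. The first estimates $\eta$ and selects a threshold on held-out data. The second fits a classifier $\theta_\delta$ with class weights $1-\delta$ and $\delta$, and selects $\delta$ on held-out data.

Their analysis controls both searches with a uniform bound for the thresholds of one function [1, Lemma 9]. This bound covers the fitted classifiers of the first algorithm. It covers those of the second only if they are *nested* in $\delta$. Nestedness is also what a user expects of a cost parameter: a patient who is flagged should remain flagged when missed cases are declared more costly.

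Particular kernel machines are known to violate nestedness. We ask whether a better kernel would restore it, and find that the answer depends only on the dimension of the input space. Suitable continuous kernels exist on every compact space of dimension at most one, from the interval to the Menger sponge, and on no other compact space. For ordinary inputs, consistency of the second algorithm thus needs a different argument. We give one for the logistic loss, which is the loss used in the experiments of [1].

**Related Work.** The population correspondence between weights and thresholds is treated by Elkan [2] and Scott [3]. Recent work on generalized metrics also reduces them to cost-sensitive fitting [4]. Bach et al. [5] compute solution paths in the class weight, and Nguyen and Nguyen [6] bound the complexity of tuning it across problem instances. Closest to our question are Lee and Scott [7], who observe that cost-sensitive SVMs need not be nested and enforce nestedness by additional constraints. Takeuchi et al. [8] treat quantile crossing similarly. These works do not determine when such constraints are necessary.

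The matrix condition that we obtain is classical in potential theory [9, 10]. Its sufficiency for monotonicity is an instance of Topkis's lattice argument [11]. Up to signs, it also characterizes Gaussian vectors with infinitely divisible squares [12, 13]. For the associated resistance forms, dimension bounds are known under additional geometric hypotheses [14], which we do not assume. Our counting of disjoint bumps is related to arguments showing that certain function spaces cannot lie in a reproducing kernel Hilbert space [15].

## 2 Nested Classifiers

Let $k$ be a kernel on a set $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(x,\cdot)$. We make the following assumption throughout. It holds for every universal kernel, meaning a continuous kernel on a compact space for which $\mathcal H$ is dense in $C(\mathcal X)$.

**Assumption 1.** *For every finite $F\subset\mathcal X$, the Gram matrix $K_F$ is invertible. We write $Q_F=K_F^{-1}$.*

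A *loss* is a convex, nonincreasing function $\ell:\mathbb R\to[0,\infty)$. The main examples are the hinge loss $(1-t)_+$ and the logistic loss $\log(1+e^{-t})$. Given a sample $\{(X_i,Y_i)\}_{i=1}^n$ with $Y_i\in\{0,1\}$, and given $\lambda>0$ and $\delta\in(0,1)$, define

$$
\phi_\delta=\arg\min_{\phi\in\mathcal H}\ \frac1n\sum_{i=1}^n\Big[(1-\delta)Y_i\,\ell(\phi(X_i))+\delta(1-Y_i)\,\ell(-\phi(X_i))\Big]+\frac\lambda2\|\phi\|^2. \tag{1}
$$

Set $\theta_\delta=\operatorname{sign}(\phi_\delta)$, where $\operatorname{sign}(t)=1_{\{t\ge0\}}$.

We call $k$ **nested for $\ell$** if $\theta_{\delta'}\le\theta_\delta$ for every sample, every $\lambda$ and all $\delta<\delta'$. In that case the score $s(x)=\sup\{\delta:\theta_\delta(x)=1\}$, with $\sup\emptyset=0$, satisfies $\theta_\delta(x)=\operatorname{sign}(s(x)-\delta)$ whenever $\delta\ne s(x)$. A **reversal** is a strict violation of nestedness: $\phi_\delta(x)<0<\phi_{\delta'}(x)$ for some $x$ and some $\delta<\delta'$.

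We call $k$ a **Green kernel** if all off-diagonal entries of every $Q_F$ are nonpositive. Up to diagonal rescaling, the matrices $K_F$ are then Green functions of reversible Markov chains [10]. Our first result identifies these as the nested kernels.

**Theorem 2.** *(Main Result 1) Let $k$ be a continuous kernel on a metric space without isolated points. The following are equivalent.*

1. *$k$ is nested for the logistic loss.*
2. *$k$ is nested for the hinge loss.*
3. *$k$ is a Green kernel.*
4. *For every loss, sample, $\lambda$ and $x$, the score $\phi_\delta(x)$ is nonincreasing in $\delta$.*

*If these conditions fail, then for both the hinge and the logistic loss, and for every sufficiently small $\lambda$, some sample has a reversal. Conditions 2–4 are equivalent on any set $\mathcal X$, without topological assumptions.*

All proofs are in Appendix B.

**Remark 3.** *The samples in the proof contain repeated inputs. This is inessential under the hypotheses of the theorem. The solution of (1) depends continuously on the inputs, so a reversal survives when they are moved slightly apart.*

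**Which input spaces admit a nested kernel?**

Let $\dim\mathcal X$ denote the topological (covering) dimension. Graphs, the Sierpiński carpet and the Menger sponge have dimension one. The cube $[0,1]^d$ has dimension $d$.

**Theorem 4.** *(Main Result 2) For a compact metric space $\mathcal X$, the following are equivalent.*

1. *Some continuous kernel on $\mathcal X$ is nested for the hinge loss or for the logistic loss.*
2. *Some universal kernel on $\mathcal X$ is a Green kernel, and hence nested for every loss.*
3. *$\dim\mathcal X\le1$.*

Restricting a kernel to a square and applying Theorems 2 and 4 gives the case of most practical interest.

**Corollary 5.** *Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, have nonempty interior. For every continuous kernel on $\mathcal X$ and every sufficiently small $\lambda$, the SVM and logistic regression each have a sample with a reversal.*

No smoothness or translation invariance is assumed. The obstruction behind Theorem 4 does not even require continuity.

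**Proposition 6.** *Let $k$ be a Green kernel with $\mathcal H$ separable. For all $f_0,f_1,f_2\in\mathcal H$, the set*

$$
\Big\{\Big(\tfrac{f_1(x)}{f_0(x)},\tfrac{f_2(x)}{f_0(x)}\Big):x\in\mathcal X,\ f_0(x)\neq0\Big\}\subset\mathbb R^2
$$

*has Lebesgue measure zero.*

For example, such a space on the unit square cannot contain all of $1$, $x_1$ and $x_2$. The proof views the norm as the energy of an electrical network. An image of positive area would support about $\varepsilon^{-2}$ disjoint bumps of height $\varepsilon$ with bounded total energy. The reproducing property forces most of these bumps to have energy much larger than $\varepsilon^2$.

The same dimension bound governs two other questions. Kernel quantile regression replaces the summand in (1) by $\tau(Y_i-\phi(X_i))_++(1-\tau)(\phi(X_i)-Y_i)_+$, with real responses $Y_i$. It is *noncrossing* if the fitted function is pointwise nondecreasing in $\tau$ for every sample and every $\lambda$.

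**Corollary 7.** *For a compact metric space $\mathcal X$, each of the following is equivalent to $\dim\mathcal X\le1$.*

1. *Quantile regression is noncrossing for some continuous kernel on $\mathcal X$.*
2. *Some centered Gaussian process on $\mathcal X$, with continuous and strictly positive definite covariance, has an infinitely divisible square.*

## 3 Algorithms

We now return to the selection of $\delta$. Let $\mathrm{TP}(\theta)=\mathbb P(Y=1,\theta=1)$ and $\gamma(\theta)=\mathbb P(\theta=1)$. Following [1], consider

$$
\mathcal L(\theta)=\frac{c_0+c_1\mathrm{TP}(\theta)+c_2\gamma(\theta)}{d_0+d_1\mathrm{TP}(\theta)+d_2\gamma(\theta)},\qquad \mathcal L^*=\sup_\theta\mathcal L(\theta),\qquad \delta^*=\frac{d_2\mathcal L^*-c_2}{c_1-d_1\mathcal L^*}.
$$

We assume that the denominator of $\mathcal L$ is bounded below by a positive constant, that $c_1>d_1\mathcal L^*$, and that $\delta^*\in(0,1)$. The F-measure and the Jaccard coefficient satisfy these conditions whenever $\mathbb P(Y=1)>0$. Let $\mathrm{TP}_m$, $\gamma_m$ and $\mathcal L_m$ be the empirical versions on a holdout sample.

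---

**Algorithm 1:** Weighted ERM (Algorithm 2 of [1], with a kernel penalty)

**Input:** independent iid samples $\mathcal S_1$ and $\mathcal S_2$, of sizes $n$ and $m$.

1. For $\delta\in(0,1)$, define $\theta_\delta$ by (1) on $\mathcal S_1$.
2. Choose $\hat\delta\in\arg\max_{\delta\in(0,1)}\mathcal L_m(\theta_\delta)$ on $\mathcal S_2$.

**Return:** $\theta_{\hat\delta}$.

---

### 3.1 Consistency of the weight search

The algorithm is $\mathcal L$-consistent if $\mathcal L(\theta_{\hat\delta})\to\mathcal L^*$ in probability. With a Green kernel, each prediction changes at most once as $\delta$ varies. For other kernels, the next lemma bounds the number of changes.

**Lemma 8.** *Let $\ell$ be the logistic loss, $\sup_xk(x,x)\le1$ and $\lambda\le1$. If $|\phi_{\delta_0}(x)|\ge1/2$ for some $\delta_0$, then $\delta\mapsto\phi_\delta(x)$ has at most $e^{C/\lambda}$ zeros in $(0,1)$, where $C$ is an absolute constant.*

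**Theorem 9.** *(Main Result 3) Let $k$ be measurable with $\sup_xk(x,x)\le1$, and let $\mathcal H$ be separable and dense in $L^1(\mathbb P_X)$. Suppose $\lambda\to0$ and $n\lambda\to\infty$. Algorithm 1 is $\mathcal L$-consistent in each of the following cases.*

1. *$k$ is a Green kernel, $\ell$ is a Lipschitz loss with $\ell'(0)<0$, and $m\to\infty$.*
2. *$k$ is arbitrary, $\ell$ is the logistic loss, and $m\lambda\to\infty$.*

The second case includes every split of the data in fixed proportions. Neither case requires a margin condition or continuity of the distribution of $\eta_X$.

## 4 Examples

For finite $B\subset\mathcal X$, define the conditional kernel $C_B(x,y)=k(x,y)-K_{xB}K_B^{-1}K_{By}$. For $u\notin B$ it satisfies

$$
C_{B\cup\{u\}}(x,y)=C_B(x,y)-\frac{C_B(x,u)\,C_B(u,y)}{C_B(u,u)}. \tag{2}
$$

If $D=\{x,y\}$ is disjoint from $B$, the $D\times D$ block of $Q_{B\cup D}$ is the inverse of the matrix of $C_B$ on $D$. Thus $k$ fails to be Green exactly when $C_B(x,y)<0$ for some $B,x,y$.

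**Gaussian kernel.** For $k(x,y)=2^{-(x-y)^2}$ on $\mathbb R$, we have $C_{\{1\}}(0,2)=\frac1{16}-\frac14<0$. Reversals therefore occur already on the line.

**Laplace kernel.** For $k(x,y)=e^{-|x-y|}$ on $\mathbb R$, the squared norm is $\frac12\int(f^2+f'^2)$. It is unchanged by $f\mapsto|f|$, so $k$ is Green by Lemma 10 below. In the plane, let $o$ be the midpoint of $x$ and $y$, and let $u$ lie off the line through them. Then $C_{\{o\}}(x,y)=0$, while $C_{\{o\}}(x,u)$ and $C_{\{o\}}(u,y)$ are positive. By (2), $C_{\{o,u\}}(x,y)<0$.

**A discontinuous kernel.** On $[0,1)^d$, let $I_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$, and let $k(x,y)=\sum_{j\ge0}2^{-j-1}1_{\{I_j(x)=I_j(y)\}}$. The squared norm of $f$ is the minimum of

$$
2u_{\mathrm{root}}^2+\sum_{j\ge1}2^{j+1}\sum_{I\text{ of level }j}(u_I-u_{\mathrm{parent}(I)})^2
$$

over arrays with $f(x)=\lim_ju_{I_j(x)}$. Replacing $u$ by $|u|$ does not increase this expression, so $k$ is Green. The space contains the indicators of all dyadic cubes, so Theorem 9(1) applies for every marginal distribution. Continuity is therefore essential in Theorem 4.

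## 5 Conclusions and Future Work

For the hinge and logistic losses, a class weight acts as a threshold precisely for Green kernels. Continuous Green kernels exist precisely on compact spaces of dimension at most one. In higher dimensions, guaranteed nestedness requires another device, such as a discontinuous kernel or constraints like those of [7].

Several questions are not settled here. We proved sufficiency for all losses, but necessity only for the hinge and logistic losses. Our results show that reversals exist without saying how frequent they are on typical data. Theorem 9 does not cover the hinge loss with a kernel that is not Green.

## Appendix A

We use two standard facts. The least squared norm of a function in $\mathcal H$ with values $z$ on $F$ is $z^\top Q_Fz$. A function $f$ belongs to $\mathcal H$ if and only if $\sup_Ff_F^\top Q_Ff_F$ is finite, and this supremum is then $\|f\|^2$. The following lemma is a form of the Beurling–Deny criterion [9].

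**Lemma 10.** *A kernel is Green if and only if every $f\in\mathcal H$ satisfies $|f|\in\mathcal H$ and $\||f|\|\le\|f\|$.*

*Proof.* By the two facts, the second condition is equivalent to $|z|^\top Q_F|z|\le z^\top Q_Fz$ for all $F$ and $z$. This holds when the off-diagonal entries are nonpositive. For the converse, take $z=e_i-e_j$. $\square$

If $F$ contains the training inputs and $Q=Q_F$, the restriction of $\phi_\delta$ to $F$ is the unique minimizer of

$$
J_\delta(z)=\tfrac12z^\top Qz+\sum_{i\in F}\big[(1-\delta)a_i\ell(z_i)+\delta b_i\ell(-z_i)\big]. \tag{3}
$$

Here $n\lambda a_i$ and $n\lambda b_i$ count the positive and negative examples at $i$, so $\sum_i(a_i+b_i)=1/\lambda$. By strong convexity, the minimizer is continuous in $(a,b)$. Hence a reversal for nonnegative real weights with sum $1/\lambda$ gives a reversal for an actual sample at the same $\lambda$.

**Lemma 11.** *Let $B\subset F$, and let $(a_i,b_i)=M(\alpha_i,\beta_i)$ for $i\in B$. Suppose that $(1-\delta)\alpha_i\ell(t)+\delta\beta_i\ell(-t)$ has a unique minimizer $t_i$. As $M\to\infty$, the minimizer of (3) converges to the minimizer of the remaining terms of (3) subject to $z_i=t_i$ for $i\in B$.*

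*Proof.* Up to a constant, $J_\delta=J^0+MJ^1$. Here $J^0\ge0$ is strongly convex, and $J^1\ge0$ vanishes exactly on the constraint set. If $\bar z$ is the constrained minimizer, the minimizer $z_M$ satisfies $J^0(z_M)+MJ^1(z_M)\le J^0(\bar z)$. Thus $z_M$ is bounded, and every limit point is feasible and optimal. $\square$

A closed set *separates* two sets if its complement is a union of two disjoint open sets, one containing each. We quote the following results from [16, Theorems 1.5.3, 1.7.9 and 1.13.2].

**Proposition 12.** *Let $\mathcal X$ be a compact metric space.*

(a) *If $\mathcal X$ is a countable union of closed sets of dimension at most one, then $\dim\mathcal X\le1$.*

(b) *(Eilenberg–Otto) $\dim\mathcal X\le1$ if and only if, for any two pairs $(A_1,B_1)$ and $(A_2,B_2)$ of disjoint closed sets, there are disjoint closed sets $Z_1,Z_2$ such that $Z_i$ separates $A_i$ and $B_i$.*

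(c) *(Freudenthal) If $\dim\mathcal X\le1$, then $\mathcal X$ is homeomorphic to the inverse limit of a sequence of finite graphs with piecewise linear bonding maps.*

## Appendix B: Proofs

### Proof of Theorem 2

*Green kernels give monotone scores.* Let $F$ contain $x$ and the training inputs. Let $z$ and $z'$ minimize $J_\delta$ and $J_{\delta'}$, where $\delta<\delta'$. For $q(z)=\frac12z^\top Qz$,

$$
q(z\vee z')+q(z\wedge z')-q(z)-q(z')=(z'-z)_+^\top Q\,(z-z')_+\le0,
$$

because the two vectors on the right have disjoint supports. The difference $J_{\delta'}-J_\delta$ is a sum of nondecreasing functions of single coordinates. Therefore

$$
J_\delta(z\vee z')+J_{\delta'}(z\wedge z')\le J_\delta(z)+J_{\delta'}(z').
$$

Uniqueness of the minimizers gives $z\vee z'=z$. Thus 3 implies 4, which implies 1 and 2.

Now suppose that $k$ is not Green. Then $Q_{xy}>0$ for some $F=B\cup\{x,y\}$, where $x\ne y$ lie outside $B$. For each of the two losses, we construct weights that give a reversal for all large $M$. Their sum is continuous in $M$ and tends to infinity, so every sufficiently small $\lambda$ is covered.

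*Hinge loss.* Put $(a_i,b_i)=(3M,M)$ on $B$ and $(a_y,b_y)=(M,M)$. Choose $a_x,b_x\ge0$ with $(a_x-b_x)/2=\sum_{i\in B}Q_{xi}$. Choose $\epsilon\in(0,\frac14)$ with $\epsilon(a_x+b_x)<Q_{xy}$.

At $\delta=\frac12\pm\epsilon$, Lemma 11 gives $z_i\to1$ on $B$ and $z_y\to\mp1$. With the other coordinates held at their optimal values, the derivative of $J_\delta$ in $z_x$ at $z_x=0$ is

$$
\sum_{i\ne x}Q_{xi}z_i-(1-\delta)a_x+\delta b_x\ \longrightarrow\ \mp\big(Q_{xy}-\epsilon(a_x+b_x)\big).
$$

For large $M$, it follows that $z_x<0$ at $\delta=\frac12-\epsilon$ and $z_x>0$ at $\delta=\frac12+\epsilon$. This is a reversal. No topological assumption has been used so far.

*Logistic loss.* We first enlarge $B$. We know that $C_B(x,y)<0$. Choose a new point $x'$ so close to $x$ that $C_B(x,x')>0$, and solve

$$
\begin{pmatrix}C_B(x,x)&C_B(x,x')\\C_B(x,x')&C_B(x',x')\end{pmatrix}\begin{pmatrix}p\\p'\end{pmatrix}=\begin{pmatrix}C_B(x,y)\\C_B(x',y)\end{pmatrix}.
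$$

The first equation forces $p<0$ or $p'<0$. By Cramer's rule and (2), $p$ has the sign of $C_{B\cup\{x'\}}(x,y)$, and $p'$ has the sign of $C_{B\cup\{x\}}(x',y)$. After exchanging $x$ and $x'$ if necessary, we can therefore add $x'$ to $B$ and keep $C_B(x,y)<0$. In the same way, add a point $y'$ close to $y$.

Let $D=\{x,y\}$, and now let $Q=Q_{B\cup D}$ for the enlarged set. The block $K_{D,\{x',y'\}}$ can be made arbitrarily close to the Gram matrix of the original pair, so we may assume it is invertible. Then $Q_{DB}=-Q_{DD}K_{DB}K_B^{-1}$ has rank two. Consequently there is a vector $\zeta$ with

$$
\zeta_x=0,\qquad\zeta_y=-1,\qquad(Q\zeta)_x=0,\qquad(Q\zeta)_y=\tfrac12.
$$

For $T>0$, put $(a_x,b_x)=(0,0)$, $(a_y,b_y)=(T,0)$, and $(a_i,b_i)=M(e^{T\zeta_i},1)$ on $B$. By Lemma 11, as $M\to\infty$ the vector $z/T$ converges to the minimizer of

$$
\tfrac12u^\top Qu+(1-\delta)\frac{\ell(Tu_y)}T\quad\text{subject to}\quad u_i=\zeta_i+\frac1T\log\frac{1-\delta}\delta\quad(i\in B).
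$$

As $T\to\infty$, $\ell(Tu_y)/T\to(-u_y)_+$ uniformly. By strong convexity, the minimizer converges to that of $\frac12u^\top Qu+(1-\delta)(-u_y)_+$ subject to $u_B=\zeta_B$.

In the region $u_y<0$, the stationarity equations of this limit problem are $(Qu)_x=0$ and $(Qu)_y=1-\delta$. Their solution is

$$
u_x=(\tfrac12-\delta)\,C_B(x,y),\qquad u_y=-1+(\tfrac12-\delta)\,C_B(y,y).
$$

For $\delta=\frac12\pm\epsilon$ with $\epsilon$ small, this solution has $u_y<0$ and so is the minimizer. It has $u_x<0$ at $\frac12-\epsilon$ and $u_x>0$ at $\frac12+\epsilon$. Fixing a large $T$ gives a reversal for all large $M$. $\square$

### Proof of Proposition 6

*Step 1: the norm as a network energy.* Fix $o\in\mathcal X$, and put $h=k_o$ and $\mathcal X_o=\{x:h(x)>0\}$. On $\mathcal X_o$ define

$$
\rho(x,x')=\big\|k_x/h(x)-k_{x'}/h(x')\big\|.
$$

For finite $F$ with $o\in F\subset\mathcal X_o$, let $Q=Q_F$ and define

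$$
c_{ij}=-Q_{ij}h_ih_j\ge0\quad(i\ne j),\qquad\mathcal E_F(w)=\sum_{i<j}c_{ij}(w_i-w_j)^2.
$$

Since $Qh_F=e_o$, expanding the squares gives

$$
(hw)^\top Q\,(hw)=\mathcal E_F(w)+h(o)w(o)^2,
$$

where $hw$ is the pointwise product. It follows that, for $f\in\mathcal H$, $w\in\mathbb R^F$ and $x,x'\in F$,

$$
\mathcal E_F(f/h)\le\|f\|^2,\qquad|w(x)-w(x')|^2\le\rho(x,x')^2\,\mathcal E_F(w). \tag{4}
$$

For the second inequality, extend $h\cdot(w-w(o))$ from $F$ to a function of squared norm $\mathcal E_F(w)$, and apply Cauchy–Schwarz.

*Step 2: Lipschitz images have no area.* Let $\Psi:\mathbb R^3\to\mathbb R^2$ be Lipschitz, and let $\Pi=\Psi(f_0/h,f_1/h,f_2/h)$ on $\mathcal X_o$. By (4), for every $F$ as above,

$$
\sum_{i<j}c_{ij}|\Pi(i)-\Pi(j)|^2\le\Gamma:=\operatorname{Lip}(\Psi)^2\sum_{l=0}^2\|f_l\|^2. \tag{5}
$$

Suppose that $\Pi(\mathcal X_o)$ has outer measure at least $\alpha\in(0,\infty)$. Fix $r>0$. By separability, $\mathcal X_o$ is a countable union of sets $U_l$ of $\rho$-diameter at most $r$. Let $E_l$ be the closure of $\Pi(U_l)$.

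Call a dyadic square *full* if a single $E_l$ occupies more than $15/16$ of its area. By the Lebesgue density theorem, for almost every point of $\bigcup_lE_l$, all sufficiently small dyadic squares containing it are full. By Fatou's lemma, there is a finite family $\mathcal I$ of distinct full squares of a common side $\varepsilon$ with $|\mathcal I|\varepsilon^2\ge\alpha/2$.

For $I\in\mathcal I$, put $d_I(p)=\operatorname{dist}(p,\mathbb R^2\setminus I)$ and $w_I=d_I\circ\Pi$. The open sets $\{d_I>3\varepsilon/8\}$ and $\{0<d_I<\varepsilon/8\}$ each have area at least $\varepsilon^2/16$. Both meet the set $E_l$ that fills $I$, and hence both meet $\Pi(U_l)$. So there are points $x_I,x_I'$ with

$$
\rho(x_I,x_I')\le r,\qquad w_I(x_I)-w_I(x_I')\ge\varepsilon/4.
$$

Let $F$ consist of $o$ and all these points. By (4), $\mathcal E_F(w_I)\ge\varepsilon^2/(16r^2)$ for every $I\in\mathcal I$.

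On the other hand, for all $p,p'\in\mathbb R^2$,

$$
\sum_{I\in\mathcal I}\big(d_I(p)-d_I(p')\big)^2\le|p-p'|^2.
$$

Indeed, if $p$ and $p'$ lie in the interiors of different squares $I,I'\in\mathcal I$, then $d_I(p)+d_{I'}(p')\le|p-p'|$. Otherwise at most one term is nonzero, and each $d_I$ is 1-Lipschitz. Combining this with (5),

$$
\frac\alpha{32r^2}\le\sum_{I\in\mathcal I}\mathcal E_F(w_I)\le\Gamma.
$$

Letting $r\to0$ gives a contradiction. Thus $\Pi(\mathcal X_o)$ is null.

*Step 3: ratios.* The map $t\mapsto(t_1/t_0,t_2/t_0)$ is Lipschitz on each set $\{|t_0|\ge1/N,\ |t|\le N\}$, and extends from there to a Lipschitz map on $\mathbb R^3$. Moreover, countably many sets $\mathcal X_o$ cover $\mathcal X$: choose the points $o$ so that the $k_o$ are dense in $\{k_x:x\in\mathcal X\}$. The set in the proposition is therefore contained in a countable union of null sets. $\square$

### Proof of Theorem 4

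*A continuous Green kernel on a compact metric space is universal and forces dimension at most one.* By Lemma 10, $\mathcal H$ is a sublattice of $C(\mathcal X)$. By Assumption 1, it interpolates arbitrary values at any two points. The lattice form of the Stone–Weierstrass theorem shows that $\mathcal H$ is dense in $C(\mathcal X)$. It is also separable, since $x\mapsto k_x$ is continuous.

Take two pairs $(A_i,B_i)$ of disjoint closed sets. By density, there are $f_0,f_1,f_2\in\mathcal H$ with $f_0>0$, such that $f_i/f_0<\frac14$ on $A_i$ and $f_i/f_0>\frac34$ on $B_i$. By Proposition 6, some $(t_1,t_2)\in(\frac14,\frac34)^2$ is not a value of $(f_1/f_0,f_2/f_0)$. The sets $Z_i=\{f_i/f_0=t_i\}$ are disjoint, and $Z_i$ separates $A_i$ and $B_i$. Proposition 12(b) gives $\dim\mathcal X\le1$.

*1 implies 3.* By the Cantor–Bendixson theorem, $\mathcal X$ is the union of a countable set and a possibly empty compact set $\mathcal X'$ without isolated points. By (3), the restriction of the kernel to $\mathcal X'$ is nested, so it is Green by Theorem 2. Hence $\dim\mathcal X'\le1$, and Proposition 12(a) gives $\dim\mathcal X\le1$.

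*2 implies 1.* This is part of Theorem 2.

*3 implies 2.* By Proposition 12(c), write $\mathcal X$ as the inverse limit of finite graphs $G_j$ with piecewise linear maps $\pi_j:G_j\to G_{j-1}$. Let $p_j:\mathcal X\to G_j$ be the projections, so that $p_{j-1}=\pi_j\circ p_j$.

Give every edge length one. Equip $G_j$ with length measure plus counting measure on its vertices. Let $H^1(G_j)$ be the Hilbert space of continuous functions that are absolutely continuous on the edges and have $\|v\|_{H^1}^2=\|v\|_{L^2}^2+\int_{\rm edges}v'^2<\infty$. On an edge, $\sup v^2\le\int v^2+2\int|vv'|$. Therefore

$$
\|v\|_\infty^2\le3\|v\|_{L^2}\|v\|_{H^1}. \tag{6}
$$

Since $\pi_j$ is piecewise linear, there is $\kappa_j\ge1$ with $\|v\circ\pi_j\|_{H^1}\le\kappa_j\|v\|_{H^1}$. Set

$$
\sigma_1=1,\qquad\sigma_j=\frac{\sigma_{j-1}}{2\kappa_j^2},\qquad\omega_j=\frac{36\cdot16^j}{\sigma_j}\qquad(j\ge2).
$$

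Let $\mathcal U$ be the Hilbert space of sequences $u=(u_j)$, with $u_j\in H^1(G_j)$, for which

$$
\|u\|^2=\sum_{j\ge1}\sigma_j\|u_j\|_{H^1}^2+\sum_{j\ge2}\omega_j\|u_j-u_{j-1}\circ\pi_j\|_{L^2}^2<\infty.
$$

The difference $u_j-u_{j-1}\circ\pi_j$ has $H^1$ norm at most $2\sigma_j^{-1/2}\|u\|$ and $L^2$ norm at most $\omega_j^{-1/2}\|u\|$. By (6), its supremum norm is at most $2^{-j}\|u\|$. Hence $\Lambda u=\lim_ju_j\circ p_j$ exists uniformly and defines a bounded operator $\Lambda:\mathcal U\to C(\mathcal X)$.

Let $\mathcal H=\Lambda\mathcal U$, with the quotient norm. Evaluations are bounded on $\mathcal H$, so it has a reproducing kernel $k$. We check three properties.

- *Continuity.* For $\|u\|\le1$, the function $\Lambda u$ is within $2^{-j}$ of $u_j\circ p_j$. For fixed $j$, the functions $u_j$ are uniformly Hölder continuous on the edges. The unit ball of $\mathcal H$ is therefore equicontinuous, which means that $x\mapsto k_x$ is continuous.

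- *Assumption 1.* For $v\in H^1(G_j)$, consider the sequence that is zero before level $j$, equals $v$ at level $j$, and continues by composition with the bonding maps. Its norm is finite, since its terms in the first sum decay geometrically and at most one term in the second sum is nonzero. Thus $v\circ p_j\in\mathcal H$. On any finite subset of $\mathcal X$, the map $p_j$ is injective for large $j$. Hence $\mathcal H$ interpolates arbitrary values on finite sets.

- *The Green property.* Replacing each $u_j$ by $|u_j|$ does not increase $\|u\|$, and it replaces $\Lambda u$ by $|\Lambda u|$. Lemma 10 applies.

The kernel is universal by the first part of the proof. $\square$

### Proof of Corollary 7

By the preceding proof, $\dim\mathcal X\le1$ is equivalent to the existence of a continuous Green kernel.

For part 1, put $\delta=1-\tau$. Increasing $\delta$ adds a nondecreasing function of the fitted value to each summand. The first argument in the proof of Theorem 2 therefore shows that Green kernels are noncrossing. Conversely, for responses $\pm1$, the quantile loss equals the weighted hinge loss on $[-1,1]$. The minimizers $t_i$ used in the hinge construction are also unchanged. That construction gives a crossing for every kernel that is not Green.

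For part 2, we use Bapat's criterion [12]. A centered Gaussian vector with nonsingular covariance $K$ has an infinitely divisible vector of squares if and only if $SK^{-1}S$ has nonpositive off-diagonal entries for some diagonal sign matrix $S$. Green kernels satisfy this with $S=I$.

Conversely, cover $\mathcal X$ by finitely many closed sets on each of which all values of $k$ are positive. Let $F$ lie in one of them. The inverse of a positive definite matrix with nonpositive off-diagonal entries is entrywise nonnegative [10]. Thus $SK_FS\ge0$ entrywise, which forces $S=\pm I$. So $k$ is Green on each of the closed sets, and Proposition 12(a) finishes the proof. $\square$

### Proof of Lemma 8

*Holomorphic extension.* Define $\phi_\delta$ by (1) also at $\delta=0$ and $\delta=1$. Put $\xi_i=(2Y_i-1)k_{X_i}$, and let $c_i(\delta)$ be $1-\delta$ if $Y_i=1$ and $\delta$ otherwise. On the complexified span of the $\xi_i$, with the inner product extended bilinearly, define

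$$
G(w,\delta)=\lambda w+\frac1n\sum_ic_i(\delta)\,\ell'(\langle w,\xi_i\rangle)\,\xi_i.
$$

We have $\ell'(t)=-1/(1+e^t)$ and $\ell''(t)=1/(2+2\cosh t)$. On the strip $|\operatorname{Im}t|\le\pi/2$, these satisfy $|\ell'|\le1$, $|\ell''|\le\frac12$ and $\operatorname{Re}\ell''\ge0$.

Fix $t\in[0,1]$ and put $r=\lambda/2$. For complex $\delta$ and $w$ with $|\delta-t|<r$ and $\|w-\phi_t\|\le1$, the derivative $D_wG$ has norm at most $2$ and Hermitian part at least $3\lambda/4$. With $s=\lambda/8$,

$$
\|I-sD_wG\|^2\le1-\tfrac32s\lambda+4s^2\le(1-s\lambda/2)^2.
$$

Also $\|G(\phi_t,\delta)\|\le|\delta-t|\le\lambda/2$. Hence $w\mapsto w-sG(w,\delta)$ is a contraction of the unit ball around $\phi_t$ into itself.

Its iterates starting from $\phi_t$ are holomorphic in $\delta$ and converge uniformly. For $\delta\in[0,1]$, the limit is a real zero of $G$, so it equals $\phi_\delta$. By the identity theorem, the extensions for different $t$ agree. Thus $\delta\mapsto\phi_\delta(x)$ extends holomorphically to the $r$-neighborhood of $[0,1]$, where it is bounded by $W=1+\sqrt{2/\lambda}$.

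*Counting zeros.* For $t\in[0,1]$, let

$$
N(t)=-\log\max_{|\delta-t|\le r/4}\frac{|\phi_\delta(x)|}W.
$$

Hadamard's three circles theorem, with radii $r/4$, $r/2$ and $r$, gives $N(t')\ge N(t)/2$ whenever $|t-t'|\le r/4$. Since $N(\delta_0)\le\log(2W)$, we obtain $N(t)\le2^{\lceil4/r\rceil}\log(2W)$ for all $t$.

Apply Jensen's formula on the disc of radius $3r/4$ centered at a point attaining the maximum in $N(t)$. It shows that the disc $|\delta-t|\le r/4$ contains at most $N(t)/\log(3/2)$ zeros. Since $\lceil2/r\rceil$ such discs cover $[0,1]$, the total is at most $e^{C/\lambda}$. $\square$

### Proof of Theorem 9

*A fixed weight.* Let $\mathcal R_\delta(\phi)$ be the expectation of the summand in (1). The stability bound for regularized ERM [17, Corollary 13.8], whose proof holds in any Hilbert space, gives

$$
\mathbb E\,\mathcal R_\delta(\phi_\delta)\le\inf_{\phi\in\mathcal H}\Big\{\mathcal R_\delta(\phi)+\frac\lambda2\|\phi\|^2\Big\}+\frac{4\operatorname{Lip}(\ell)^2}{n\lambda}.
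$$

Since $\ell$ is Lipschitz and $\mathcal H$ is dense in $L^1(\mathbb P_X)$, the expected excess surrogate risk tends to zero for each fixed $\delta$. By Scott's calibration theorem [3], the excess weighted risk of $\theta_\delta$ then tends to zero in probability, where the weighted risk is $R_\delta=(1-\delta)\mathbb P(Y=1)-\mathrm{TP}+\delta\gamma$.

Rearranging the definition of $\mathcal L$ gives

$$
\mathcal L^*-\mathcal L(\theta)=\frac{(c_1-d_1\mathcal L^*)\big(R_{\delta^*}(\theta)-\inf R_{\delta^*}\big)}{d_0+d_1\mathrm{TP}(\theta)+d_2\gamma(\theta)}.
$$

Hence $\mathcal L(\theta_{\delta^*})\to\mathcal L^*$ in probability.

*The search.* Let

$$
\Delta=\sup_\delta\max\big\{|\mathrm{TP}_m(\theta_\delta)-\mathrm{TP}(\theta_\delta)|,\ |\gamma_m(\theta_\delta)-\gamma(\theta_\delta)|\big\}.
$$

For small $\Delta$, we have $\sup_\delta|\mathcal L_m(\theta_\delta)-\mathcal L(\theta_\delta)|=O(\Delta)$, and so $\mathcal L(\theta_{\hat\delta})\ge\mathcal L(\theta_{\delta^*})-O(\Delta)$. It remains to show that $\Delta\to0$ in probability.

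We condition on $\mathcal S_1$ and use two standard bounds [18, Chapters 3–4]. The expected uniform deviation over a class of sets is $O(\sqrt{V/m})$ if the class has VC dimension $V$. It is $O(\sqrt{\log(2S)/m})$ if the class induces at most $S$ labelings on any $m$ points.

In case 1, the classifiers form a chain by Theorem 2. Thus $V\le1$ and $\mathbb E\Delta=O(m^{-1/2})$.

In case 2, let

$$
E=\{x:\max(|\phi_{1/3}(x)|,|\phi_{2/3}(x)|)\ge\tfrac12\}.
$$

For $\eta\in(0,1)$, the conditional logistic risk is minimized at $\log\frac{\eta(1-\delta)}{(1-\eta)\delta}$. For $\eta\in\{0,1\}$, it has no minimizer. The minimizers at $\delta=\frac13$ and $\delta=\frac23$ differ by $2\log2>1$, so they cannot both lie in $[-\frac12,\frac12]$. By continuity on the compact set $[0,1]\times[-\frac12,\frac12]^2$, the sum of the two conditional excess risks is at least a positive absolute constant outside $E$. The first part of the proof now gives $\mathbb E\,\mathbb P_X(E^c)\to0$.

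By Lemma 8, the classifiers $\theta_\delta1_E$ induce at most $2me^{C/\lambda}+1$ labelings on any $m$ points. Therefore

$$
\mathbb E\Delta\le O\Big(\sqrt{\frac{1/\lambda+\log m}m}\Big)+2\,\mathbb E\,\mathbb P_X(E^c)\longrightarrow0.\qquad\square
$$
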